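# UNIQUENESS OF BEST RESPONSE TRAJECTORIES IN CONTINUOUS ZERO–SUM GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the initial condition determines the trajectory of the best response dynamics in a continuous concave–convex zero-sum game on finite dimensional compact convex sets. In every such game almost every initial condition does, once almost any linear function has been added to the payoff. No perturbation is needed if the payoff is strongly concave–convex, or if the players interact bilinearly and best responses are almost everywhere unique. In general it is needed: we construct a strictly concave–convex game with Lipschitz gradient in which a continuum of trajectories starts at every interior point. The method also gives uniqueness from almost every initial point in almost every finite $N$-player game, and for the Hamiltonian inclusion of any finite convex function with bounded sublevel sets.

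*Key words and phrases.* Best response dynamics, differential inclusion, almost everywhere uniqueness, rank one theorem, fictitious play.

## 1. Introduction.

This paper is concerned with the well-posedness of a basic model of learning in games. The best response dynamics [13] is the continuous time form of Brown's fictitious play [6]. For continuous concave–convex zero-sum games, Hofbauer and Sorin [15] showed that it has solutions, that all of them approach the saddle points, and that discrete procedures with small steps stay close to *some* solution over bounded time intervals. The equation is discontinuous and multivalued, so this leaves open whether the model predicts one path or many.

Answers are known for two classes of finite games, where the vector field is piecewise affine. Van Strien [19] obtained a unique continuous flow, away from the equilibrium, for generic square matrix games with a completely mixed equilibrium. Swenson, Murray and Kar [20] proved uniqueness from almost every initial point in almost every finite potential game. Work on continuous games, from [15] to the recent study of Ghosh [12], has concentrated on convergence.

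The best response field has constant divergence, which suggests the theory of DiPerna and Lions [10] and Ambrosio [3]. That theory gives uniqueness among flows which compress volume by a bounded factor, and does not exclude other trajectories. Almost everywhere uniqueness among *all* trajectories is known for fields on $\mathbb R^n$ with bounded divergence and derivative in $L^q$, $q>n$ (Caravenna and Crippa [8]), or in the Lorentz space $L^{n,1}$. It can fail for time dependent divergence free fields in $W^{1,q}$, $q<n$. The last two results are due to Brué, Colombo and De Lellis [7]. The positive results concern continuous fields, and so do not cover even matrix games.

We show that convexity can replace this integrability. Almost everywhere uniqueness holds for any linear image of a convex subdifferential, provided the divergence is bounded and solutions do not escape in finite time (Proposition 5). A best response correspondence takes this form when a linear perturbation of the payoff is adjoined to the state. This settles the question for almost every linear perturbation of every game considered in [15], and an example shows that the perturbation cannot be omitted.

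## 2. The main result.

Let $X\subset\mathbb R^{d_1}$ and $Y\subset\mathbb R^{d_2}$ be compact and convex. Passing to affine hulls, we assume that they have nonempty interiors. Put $Z=X\times Y$ and $d=d_1+d_2$. The Lebesgue measure of a set $E$ is written $|E|$.

The payoff $U:Z\to\mathbb R$ is continuous, concave in $x$ and convex in $y$. For $z=(x,y)$ let
$$\mathrm{BR}_1(y)=\operatorname*{Argmax}_{x'\in X}U(x',y),\qquad \mathrm{BR}_2(x)=\operatorname*{Argmin}_{y'\in Y}U(x,y'),$$
and $\mathrm{BR}(z)=\mathrm{BR}_1(y)\times\mathrm{BR}_2(x)$. The best response dynamics is
$$\dot z\in \mathrm{BR}(z)-z. \tag{1}$$
Solutions are locally absolutely continuous and satisfy (1) at almost all times.

Let $A(y)=\max_xU(x,y)$, $B(x)=\min_yU(x,y)$ and $V(x,y)=A(y)-B(x)$. The duality gap $V$ is convex and nonnegative, and vanishes exactly at the saddle points. By the theorem of [15], every point of $Z$ is the origin of a solution on $[0,\infty)$, and every solution satisfies
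$$V(z(t))\le e^{-t}V(z(0)). \tag{2}$$

Call a point *regular* if exactly one solution on $[0,\infty)$ starts from it. Call the game *well posed* if almost every point of $Z$ is regular. For $p=(p_1,p_2)\in\mathbb R^{d}$ define
$$U_p(x,y)=U(x,y)+\langle p_1,x\rangle-\langle p_2,y\rangle .$$
We say that $U$ is *strongly concave* in $x$ if, for some $m>0$, the function $U(x,y)+\frac m2|x|^2$ is concave in $x$ for every $y$. Strong convexity in $y$ is defined dually.

**Theorem.**

*(i) For every $U$, the game $U_p$ is well posed for almost every $p\in\mathbb R^d$.*

*(ii) Let $U(x,y)=f(x)+\langle x,My\rangle+g(y)$, with $M$ a matrix, $f$ continuous and concave, and $g$ continuous and convex. Then the game is well posed if and only if $\mathrm{BR}$ is single valued almost everywhere in $Z$.*

*(iii) If $U$ is strongly concave in $x$ and strongly convex in $y$, then the game is well posed.*

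*(iv) There is a game with $d_1=2$ and $d_2=1$ in which a continuum of solutions starts at every interior point of $Z$. Its payoff has a Lipschitz gradient, is strongly concave in $x$ and is strictly convex in $y$.*

No differentiability is assumed in (i)–(iii). Part (ii) covers every matrix game without repeated rows or columns. On this class it gives a weaker conclusion than [19], but it needs no transversality conditions and no assumption on the equilibria. Part (iv) shows that the perturbation in (i) cannot be dropped, that the criterion in (ii) fails for general payoffs, and that strong curvature for one player does not suffice in (iii).

Parts (i)–(iii) are established in Section 4, and part (iv) in Section 5.

## 3. Trajectories of a differential inclusion.

Let $\Omega\subset\mathbb R^n$ be open and convex. We consider
$$\dot z\in\Phi(z),\qquad z\in\Omega, \tag{3}$$
under the following assumptions.

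**(H1)** $\Phi$ is upper semicontinuous, with nonempty compact convex values.

**(H2)** For every compact $K_0\subset\Omega$ and $T>0$ there is a compact $K\subset\Omega$ whose interior contains all solutions $\gamma:[0,t]\to\Omega$ with $t\le T$ and $\gamma(0)\in K_0$.

**(H3)** $\Phi$ has a Borel selection $b$ whose distributional divergence is a bounded function, say $|\operatorname{div}b|\le\kappa$.

By (H1) and (H2), solutions exist and extend to $[0,\infty)$. Regular points of (3) are defined as before. We shall use the following form of the convergence theorem [4, Ch. 1, Sect. 4].

**(C)** *If uniformly Lipschitz paths $\gamma_j$ converge uniformly to a path $\gamma$ in the domain of $\Phi$, and $\operatorname{dist}(\dot\gamma_j(t),\Phi(\gamma(t)))\to0$ for almost all $t$, then $\gamma$ is a solution.*

In particular, the initial points admitting two solutions at uniform distance at least $1/k$ on $[0,k]$ form a closed set. The regular points therefore form a $G_\delta$ set.

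The dynamics (1) satisfies these assumptions on $\Omega=\operatorname{int}Z$. Indeed (H1) follows from the maximum theorem. Integrating (1) gives
$$z(t)\in e^{-t}z(0)+(1-e^{-t})Z, \tag{4}$$
which implies (H2). Finally, if $b_1,b_2$ are any Borel selections of $\mathrm{BR}_1,\mathrm{BR}_2$, then
$$b(x,y)=(b_1(y)-x,\ b_2(x)-y) \tag{5}$$
has divergence $-d$.

### 3.1. Reference trajectories.

The first lemma is a standard construction, compare [3].

**Lemma 1.** *Let $K_0,T,K$ be as in (H2), and $b$ as in (H3). There is a finite measure $\eta$ on $C([0,T],K)$, concentrated on solutions of $\dot\gamma=b(\gamma)$, whose image under $\gamma\mapsto\gamma(0)$ is Lebesgue measure on $K_0$, and such that*
$$\int h(\gamma(t))\,d\eta(\gamma)\le e^{\kappa t}\int_Kh(z)\,dz \tag{6}$$
*for all $t\in[0,T]$ and all Borel functions $h\ge0$.*

*Proof.* Let $b^j$ be a mollification of $b$ at scale $1/j$. For large $j$ it is smooth near $K$, and $b^j(z)$ lies in the closed convex hull of the values of $\Phi$ within distance $1/j$ of $z$.

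For large $j$, the trajectories of $b^j$ from $K_0$ stay in $K$ up to time $T$. Otherwise we could stop them on reaching $\partial K$ and extract a uniform limit. By (H1) and (C), this limit would be a solution from $K_0$ reaching $\partial K$, contrary to (H2).

Let $\eta_j$ be the image of Lebesgue measure on $K_0$ under the map assigning to a point its $b^j$-trajectory. Liouville's formula gives (6) for $\eta_j$. The paths are uniformly Lipschitz, so a subsequence converges weakly to a measure $\eta$. This measure has the required initial marginal and satisfies (6).

For a continuous field $c$ on $K$, we have
$$\int\Big|\gamma(t)-\gamma(0)-\int_0^tc(\gamma(s))\,ds\Big|\,d\eta_j\le Te^{\kappa T}\|b^j-c\|_{L^1(K)} .$$
Let $j\to\infty$, and then let $c\to b$ in $L^1(K)$, using (6). It follows that $\eta$-almost every path satisfies $\gamma(t)=\gamma(0)+\int_0^tb(\gamma(s))\,ds$ for all rational $t$, and hence for all $t$. □

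### 3.2. A uniqueness criterion.

We compare a reference trajectory with an arbitrary solution, which may spend all its time in a null set. The Lipschitz constant must therefore be evaluated on the reference trajectory alone. This idea comes from [8]. We combine it with the logarithmic distance of Crippa and De Lellis [9], measured in a variable norm as in Nguyen [17].

A *metric* will mean a smooth map $P$ from $\mathbb R^n$ to the symmetric positive definite matrices.

**Lemma 2.** *Suppose that for every compact $K\subset\Omega$ and every $\varepsilon>0$ there are a metric $P$ and a Borel function $\Lambda:K\to[0,\infty]$ such that*
$$|P(z)(v'-v)|\le\Lambda(z)\,|P(z)(z'-z)| \tag{7}$$
*for all distinct $z,z'\in K$ and all $v\in\Phi(z)$, $v'\in\Phi(z')$, and*
$$\limsup_{\lambda\to\infty}\ \lambda\,|\{\Lambda>\lambda\}|\le\varepsilon. \tag{8}$$
*Then almost every point of $\Omega$ is regular for (3).*

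*Proof.* Fix $K_0,T,K,\eta$ as in Lemma 1, and then $\varepsilon,P,\Lambda$. Let $\Sigma$ be the Borel set of points of $K_0$ from which two distinct solutions on $[0,T]$ start.

Given a solution $\gamma$ with $\gamma(0)\in\Sigma$, choose a different solution $\tilde\gamma$ with the same origin, and put
$$\rho(t)=|P(\gamma(t))(\tilde\gamma(t)-\gamma(t))|.$$
There is a constant $C$, depending only on $K$, $P$ and $\Phi$, such that almost everywhere on $\{\rho>0\}$
$$\dot\rho\le C\qquad\text{and}\qquad\dot\rho\le (C+\Lambda(\gamma))\rho .$$
The second inequality uses (7). Also $\dot\rho=0$ almost everywhere on $\{\rho=0\}$. Hence, for every integer $k\ge2$,
$$\frac d{dt}\log(1+k\rho)\le C+\min\{\Lambda(\gamma),Ck\}.$$
Since $\rho(0)=0$ and $\rho$ is positive somewhere,
$$\liminf_{k\to\infty}\frac1{\log k}\int_0^T\min\{\Lambda(\gamma(t)),Ck\}\,dt\ge1 .$$

This inequality no longer involves $\tilde\gamma$. Integrate it with respect to $\eta$ over $\{\gamma(0)\in\Sigma\}$. Fatou's lemma, (6) and (8) give
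$$|\Sigma|\le Te^{\kappa T}\liminf_{k\to\infty}\frac1{\log k}\int_0^{Ck}|\{\Lambda>\lambda\}|\,d\lambda\le Te^{\kappa T}\varepsilon .$$
As $\varepsilon$ is arbitrary, $|\Sigma|=0$. Countably many choices of $K_0$ and $T$ complete the proof. □

### 3.3. Oscillation of subgradients.

Let $F:\Omega\to\mathbb R$ be convex. Its gradient is locally of bounded variation [11, Sect. 6.3], and its distributional Hessian can be written
$$D^2F=S\mu .$$
Here $\mu=\Delta F$ is a nonnegative Radon measure, and $S$ is a Borel field of symmetric positive semidefinite matrices of trace one.

We write $\|\cdot\|$ for the operator norm, and $\nu^s$ for the singular part of a measure $\nu$ with respect to Lebesgue measure. The next lemma is an affine invariant form of a known estimate for monotone maps, see [2, Sect. 5].

**Lemma 3.** *Let $Q$ be symmetric positive definite, and suppose that the ellipsoid $E=\{w:|Q(w-z)|<2r\}$ has its closure in $\Omega$. If $|Q(z'-z)|\le r$, $a\in\partial F(z)$ and $a'\in\partial F(z')$, then*
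$$|Q^{-1}(a'-a)|\le C_n\,\frac r{|E|}\int_E\|Q^{-1}SQ^{-1}\|\,d\mu, \tag{9}$$
*where $C_n$ depends only on $n$.*

*Proof.* Replacing $F$ by $F\circ Q^{-1}$ reduces the claim to $Q=I$. Let $\bar a$ be the mean of $\nabla F$ over the ball $E$, and write $a'-\bar a=|a'-\bar a|\,e$ with $|e|=1$.

The ball of radius $r/4$ centered at $z'+re/2$ lies in $E$. For almost every $w$ in this ball, monotonicity of $\partial F$ gives
$$\tfrac{3r}4\,|\nabla F(w)-\bar a|\ge\langle\nabla F(w)-\bar a,w-z'\rangle\ge\langle a'-\bar a,w-z'\rangle\ge\tfrac r4\,|a'-\bar a|.$$
Averaging over it yields
$$|a'-\bar a|\le\frac{3\cdot8^n}{|E|}\int_E|\nabla F-\bar a|.$$
The same bound holds for $a$. The Poincaré inequality for functions of bounded variation [11, Sect. 5.6] now gives (9). □

Fix a metric $P$, a compact set $K$, and an open set $O\supset K$ with compact closure in $\Omega$. Put
$$E(z,r)=\{w:|P(z)(w-z)|<r\}.$$
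Choose $r_0>0$ so small that, for every $z\in K$, we have $E(z,r_0)\subset O$ and
$$\|P(z)P(w)^{-1}\|\le2,\qquad\|P(w)P(z)^{-1}\|\le2\qquad\text{for }w\in E(z,r_0). \tag{10}$$
For a finite measure $\nu\ge0$ on $O$, define the lower semicontinuous function
$$\mathcal M\nu(z)=\sup_{0<r\le r_0}\frac{\nu(E(z,r))}{|E(z,r)|},\qquad z\in K.$$
The important feature of the following maximal inequality is that its constant does not depend on $P$.

**Lemma 4.** $\displaystyle\limsup_{\lambda\to\infty}\ \lambda\,|\{\mathcal M\nu>\lambda\}|\le9^n\,\nu^s(O)$.

*Proof.* Suppose that $E(z,r)$ meets $E(z',r')$, where $z,z'\in K$ and $r'\le r\le r_0$. Applying (10) at a common point gives $|P(z)h|\le4|P(z')h|$ for all $h$. Hence $E(z',r')\subset E(z,9r)$.

Cover a compact subset of $\{\mathcal M\nu>\lambda\}$ by finitely many such ellipsoids, each with $\nu(E)>\lambda|E|$. Select disjoint ones greedily, in order of decreasing radius. Their ninefold dilations cover the compact set. Consequently
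$$\lambda\,|\{\mathcal M\nu>\lambda\}|\le9^n\nu(O). \tag{11}$$

Now write $\nu=h\,dz+\nu^s$. Subtracting $\min\{h,k\}\,dz$ from $\nu$ lowers $\mathcal M\nu$ by at most $k$. Apply (11) to the remainder, let $\lambda\to\infty$, and then let $k\to\infty$. □

## 4. Uniqueness theorems.

### 4.1. Inclusions generated by a convex function.

Alberti's rank one theorem [1] states that, for a vector field $v$ of locally bounded variation, the density of $Dv$ with respect to $|Dv|$ has rank one almost everywhere for the singular part of $|Dv|$. The idea of stretching the norm in the resulting direction comes from [3], and is used for trajectories in [17].

**Proposition 5.** *Let $F:\Omega\to\mathbb R$ be convex, $L$ an $n\times n$ matrix, and $c:\Omega\to\mathbb R^n$ a Lipschitz map. If*
$$\Phi(z)=L\,\partial F(z)+c(z)$$
*satisfies (H2) and (H3), then almost every point of $\Omega$ is regular for (3).*

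*Proof.* Assumption (H1) is automatic. Fix a compact set $K$, an open set $O$ as above, and $\delta>0$. We construct the metric required by Lemma 2.

Every selection of $\Phi$ equals $L\nabla F+c$ almost everywhere, and
$$\operatorname{div}(L\nabla F)=\operatorname{tr}(LS)\,\mu.$$
Thus (H3) implies that $\operatorname{tr}(LS)=0$ at $\mu^s$-almost every point. By Alberti's theorem, at $\mu^s$-almost every point we also have $S=\xi\xi^{\top}$ for a unit vector $\xi$. At such points
$$SLS=\operatorname{tr}(LS)\,S=0.$$
For $k>0$, the matrix $Q=I+kS$ therefore satisfies
$$QLQ=L+k(SL+LS),\qquad Q^{-1}SQ^{-1}=(1+k)^{-2}S,$$
so that
$$\|QLQ\|\,\|Q^{-1}SQ^{-1}\|\le 2\|L\|/k\qquad\mu^s\text{-almost everywhere}. \tag{12}$$

Fix $k$ with $2\|L\|\mu^s(O)/k<\delta$. Choose smooth fields $S_j$ of symmetric matrices, with $0\le S_j\le I$, which converge to $S$ at $\mu^s$-almost every point of $O$. (Approximate $S$ in $L^1(O,\mu^s)$ by continuous fields, project their values on the convex set of such matrices, mollify, and take a subsequence.) Put
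$$P=I+kS_j,\qquad \nu=\|PLP\|\,\|P^{-1}SP^{-1}\|\,\mu\quad\text{on }O.$$
The density of $\nu$ with respect to $\mu$ is at most $(1+k)^2\|L\|$. By (12) and dominated convergence, we can fix $j$ so that $\nu^s(O)<\delta$. Choose $r_0$ for this metric.

Let $z,z'\in K$ be distinct, let $a\in\partial F(z)$ and $a'\in\partial F(z')$, and put $r=|P(z)(z'-z)|$. Suppose first that $r\le r_0/2$. For $w\in E(z,2r)$, the bounds (10) and their transposes give
$$\|P(z)LP(z)\|\le4\,\|P(w)LP(w)\|,$$
$$\|P(z)^{-1}S(w)P(z)^{-1}\|\le4\,\|P(w)^{-1}S(w)P(w)^{-1}\|.$$
Lemma 3, with the constant matrix $P(z)$, now yields
$$|P(z)L(a'-a)|\le\|P(z)LP(z)\|\;|P(z)^{-1}(a'-a)|\le16\,C_n\,r\,\mathcal M\nu(z).$$

If $r>r_0/2$, the left side is at most a constant times $r$, since $\partial F$ is bounded on $K$. In both cases $|P(z)(c(z')-c(z))|$ is at most a constant times $r$. Hence (7) holds with
$$\Lambda=16\,C_n\,\mathcal M\nu+C$$
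for a suitable constant $C$. By Lemma 4, (8) holds with $\varepsilon=16\cdot9^nC_n\delta$. Since $\delta$ is arbitrary, Lemma 2 applies. □

Let $J(u,v)=(v,-u)$ be the standard symplectic matrix.

**Corollary 6.** *Let $H:\mathbb R^{2k}\to\mathbb R$ be convex, with bounded sublevel sets. For almost every $z_0$, the inclusion $\dot z\in J\partial H(z)$ has exactly one solution on $\mathbb R$ with $z(0)=z_0$.*

*Proof.* Along a solution, at almost every time, $\frac d{dt}H(z(t))=\langle a,\dot z(t)\rangle$ for every $a\in\partial H(z(t))$. Choosing $a$ with $\dot z(t)=Ja$ shows that $H$ is conserved, which gives (H2). The field $J\nabla H$ is divergence free. The same holds with $-J$ in place of $J$, so Proposition 5 applies in both directions of time. □

Taking for $H$ the gauge of a convex body and using homogeneity, we find that almost every boundary point of an arbitrary convex body in $\mathbb R^{2k}$ lies on exactly one generalized characteristic.

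### 4.2. Linear perturbations.

Part (i) of the Theorem uses the zero-sum structure only through the convexity of each player's payoff in the opponent's strategy. We prove it in that generality.

**Proposition 7.** *Let $X_i\subset\mathbb R^{d_i}$, $i=1,\dots,N$, be compact convex sets with nonempty interiors. Let $u_i$ be continuous on $\prod_jX_j$ and concave in $x_i$. Suppose that, for some constant $\sigma\ge0$, each function $u_i(x)+\sigma|x_{-i}|^2$ is convex in $x_{-i}$. Put*
$$\mathrm{BR}_i^p(x_{-i})=\operatorname*{Argmax}_{x_i'\in X_i}\,\{u_i(x_i',x_{-i})+\langle p_i,x_i'\rangle\}.$$
*Then, for almost every $p=(p_1,\dots,p_N)$, almost every initial point is regular for*
$$\dot x_i\in\mathrm{BR}^p_i(x_{-i})-x_i,\qquad i=1,\dots,N. \tag{13}$$

*Proof.* Let $d=\sum_id_i$ and $\Omega=\operatorname{int}\big(\prod_iX_i\big)\times\mathbb R^d$. Define on $\Omega$
$$F(x,p)=\sum_i\ \max_{x_i'\in X_i}\big\{u_i(x_i',x_{-i})+\sigma|x_{-i}|^2+\langle p_i,x_i'\rangle\big\}.$$
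This function is jointly convex in $(x,p)$.

By conjugate duality [18, Thm. 23.5], the subdifferential of $F(x,\cdot)$ at $p$ is $\prod_i\mathrm{BR}^p_i(x_{-i})$. By the chain rule [18, Thm. 23.9], it is also the projection of $\partial F(x,p)$ on the $p$ coordinates. Thus (13), together with $\dot p=0$, is the inclusion of Proposition 5 with
$$L(a,a')=(a',0),\qquad c(x,p)=(-x,0).$$

The analogue of (4) gives (H2). Since $\nabla_{p_i}F$ does not depend on $x_i$, the divergence is $-d$, which gives (H3). Hence almost every $(x,p)$ is regular, and Fubini's theorem finishes the proof. □

The hypothesis holds for all concave games whose payoffs are $C^2$ near $\prod_iX_i$. In particular it holds for mixed extensions of finite games. There the perturbation adds a constant to the payoff of each pure strategy, so it is a translation in the space of games. The pairs consisting of a finite game and a nonregular point form a Borel set, by the compactness argument following (C). Fubini's theorem therefore shows that *in almost every finite $N$-player game of any given size, almost every initial point is regular*. For potential games, which form a null set among all games, the corresponding statement is in [20].

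### 4.3. Zero-sum games.

*Proof of the Theorem, part (i).* Apply Proposition 7 with $u_1=U$, $u_2=-U$ and $\sigma=0$. □

The necessity in part (ii) holds for every payoff.

**Lemma 8.** *In a well posed game, $\mathrm{BR}$ is single valued almost everywhere.*

*Proof.* Let $b,b'$ be two fields of the form (5), and let $K_0\subset\operatorname{int}Z$ be compact. Almost every initial point has only one solution, so Lemma 1 gives the same measure $\eta$ for both fields. With $h=|b-b'|$, we get
$$\int h(\gamma(t))\,d\eta=0\qquad\text{for almost all }t.$$
The left side is continuous in $t$, as one sees by approximating $h$ in $L^1(K)$ by continuous functions and using (6). At $t=0$ this gives $b=b'$ almost everywhere on $K_0$.

Finally, each $\mathrm{BR}_i$ has countably many Borel selections which are dense in every value, namely the nearest point projections of the rational points. We have just shown that they all agree almost everywhere. □

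*Proof of the Theorem, part (ii).* It remains to prove sufficiency. If $M=0$, then $\mathrm{BR}$ is constant and the claim is clear. Otherwise let $k=\operatorname{rank}M$, and write $M=M_1^\top M_2$ with $M_i:\mathbb R^{d_i}\to\mathbb R^k$ surjective. Put $\pi(x,y)=(M_1x,M_2y)$ and
$$H(u,v)=\max_{x\in X}\{f(x)+\langle M_1x,v\rangle\}+\max_{y\in Y}\{-g(y)-\langle u,M_2y\rangle\}.$$
This function is convex and Lipschitz on $\mathbb R^{2k}$, and
$$\partial H(\pi z)=\big(-M_2\mathrm{BR}_2(x)\big)\times\big(M_1\mathrm{BR}_1(y)\big).$$
Thus $\pi$ sends solutions of (1) to solutions of
$$\dot w\in J\partial H(w)-w. \tag{14}$$
This inclusion satisfies (H2), since $\partial H$ is bounded, and its divergence is $-2k$. By Proposition 5, almost every point is regular for (14).

The set $\mathrm{BR}(z)$ depends only on $\pi z$. Let $\Sigma\subset\pi(Z)$ be the Borel set of values of $\pi z$ for which it is not a singleton. The fibers of $Z$ over interior points of $\pi(Z)$ have positive measure, and the boundary of $\pi(Z)$ is null. The hypothesis and Fubini's theorem therefore give $|\Sigma|=0$. By (6), for almost every $w_0$ the unique solution of (14) from $w_0$ spends zero time in $\Sigma$.

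Almost every $z_0\in Z$ projects to such a $w_0$. Along any solution of (1) from $z_0$, the set $\mathrm{BR}(z(t))$ is then, for almost all $t$, a single point $\omega(t)$ determined by $w_0$. The linear equation $\dot z=\omega(t)-z$ has only one solution from $z_0$. □

*Proof of the Theorem, part (iii).* Let $m>0$ be a common modulus of strong concavity and convexity. Best responses are unique. For $y,y'\in\operatorname{int}Y$, put $\alpha=\mathrm{BR}_1(y)$ and $\alpha'=\mathrm{BR}_1(y')$. Choose $a\in\partial_yU(\alpha,y)\subset\partial A(y)$ and $a'\in\partial A(y')$. Then
$$\begin{aligned}\tfrac m2|\alpha'-\alpha|^2&\le A(y')-U(\alpha,y')\\&\le A(y')-A(y)-\langle a,y'-y\rangle\le\langle a'-a,y'-y\rangle.\end{aligned}$$
Add the dual inequality for the second player. For interior points $z,z'$ we obtain $a\in\partial V(z)$ and $a'\in\partial V(z')$ such that
$$\tfrac m2|\mathrm{BR}(z')-\mathrm{BR}(z)|^2\le|a'-a|\,|z'-z|.$$

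Now use Lemma 3 with $F=V$ and $Q=I$. On any compact $K\subset\operatorname{int}Z$, it gives (7) with
$$P=I,\qquad\Lambda=C\big(1+\sqrt{\mathcal M\mu}\big),$$
where $\mu=\Delta V$ is restricted to $O$. By (11), $|\{\Lambda>\lambda\}|=O(\lambda^{-2})$. Hence (8) holds for every $\varepsilon$, and Lemma 2 applies. □

## 5. Branching trajectories.

Continuous scalar equations with nonuniqueness at every point go back to Lavrentieff [16] and Hartman [14]. Our field must in addition have the form (5) and come from a saddle function. One coordinate of the first player will serve as a clock, and the remaining two coordinates will form a forced oscillator.

### 5.1. A forced oscillator.

Put $\mathcal D\zeta=\ddot\zeta+\frac12\zeta$, and consider the scalar equation
$$\mathcal D\zeta=G(t,\zeta). \tag{15}$$

**Lemma 9.** *There is an absolute constant $C_0$ with the following property. Let $\zeta_1,\dots,\zeta_N$ be distinct real analytic functions on $\mathbb R$, with $|\mathcal D\zeta_i|\le\varepsilon$ on a compact interval $I$. Then there is a continuous function $G:I\times\mathbb R\to[-C_0\varepsilon,C_0\varepsilon]$, vanishing on $\partial I\times\mathbb R$, such that for each $i$ some solution of (15) on $I$ has the same value and derivative as $\zeta_i$ at both endpoints.*

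*Proof.* We modify the curves so that the force vanishes wherever they cross. Let $\Theta$ consist of the endpoints of $I$ and the times in $I$ at which two of the $\zeta_i$ agree. By analyticity, $\Theta$ is finite. Fix a smooth function $\chi:\mathbb R\to[0,1]$ which vanishes exactly at $0$ and equals $1$ outside $(-\frac12,\frac12)$.

For $\tau\in\Theta$, write $\zeta_i=\ell_i+e_i$, where $\mathcal D\ell_i=0$ and $e_i(\tau)=\dot e_i(\tau)=0$. Variation of constants gives
$$|e_i(t)|\le\varepsilon|t-\tau|^2,\qquad|\dot e_i(t)|\le\varepsilon|t-\tau|\qquad(t\in I).$$
Take $\delta>0$ so small that the intervals $[\tau-\delta,\tau+\delta]$, $\tau\in\Theta$, are disjoint. On each of them set
$$\tilde\zeta_i(t)=\ell_i(t)+\chi\Big(\frac{t-\tau}\delta\Big)e_i(t),$$
and elsewhere set $\tilde\zeta_i=\zeta_i$. Values and derivatives on $\Theta$ are unchanged. Moreover $\mathcal D\tilde\zeta_i=0$ on $\Theta$, and on $I$
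$$|\mathcal D\tilde\zeta_i|\le C_0\varepsilon,\qquad C_0=1+2\|\chi'\|_\infty+\|\chi''\|_\infty .$$

For small $\delta$ there are no crossings with $0<|t-\tau|\le\delta$. Indeed, if $\ell_i=\ell_j$, then $\tilde\zeta_i-\tilde\zeta_j$ is there a positive multiple of $\zeta_i-\zeta_j$. If $\ell_i\ne\ell_j$, then near $\tau$ the difference $|\ell_i-\ell_j|$ is at least a positive constant times $|t-\tau|$, and it dominates the quadratic terms.

Thus the graphs of the $\tilde\zeta_i$ over $I$ meet only over $\Theta$. The prescriptions
$$G(t,\tilde\zeta_i(t))=\mathcal D\tilde\zeta_i(t),\qquad G=0\ \text{ on }\partial I\times\mathbb R$$
are therefore consistent, and define a continuous function on a finite union of closed sets. Extend it by Tietze's theorem. □

**Lemma 10.** *For every compact $K\subset\mathbb R^2$ there is a continuous function $G:[0,1]\times\mathbb R\to[-\frac12,\frac12]$, vanishing for $t=0$ and $t=1$, such that (15) has at least two solutions on $[0,1]$ for every initial datum $(\zeta(0),\dot\zeta(0))\in K$.*

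*Proof.* For $w\in\mathbb R^2$, let $\ell_w$ solve $\mathcal D\ell=0$ with $(\ell(0),\dot\ell(0))=w$. For $k\ge1$ let $I_k=[2^{-k},2^{1-k}]$. Let $\sigma_k$ be the cubic polynomial which goes from $0$ to $1$ on $I_k$ and has zero derivative at both endpoints. The analytic function
$$\zeta^k_{w,w'}=(1-\sigma_k)\ell_w+\sigma_k\ell_{w'}$$
agrees to first order with $\ell_w$ at the left endpoint and with $\ell_{w'}$ at the right endpoint. In particular, distinct pairs $(w,w')$ give distinct functions. There is a constant $\Gamma_k$ such that
$$|\mathcal D\zeta^k_{w,w'}|\le \Gamma_k|w-w'|\quad\text{on }I_k.$$

Choose $r_k\downarrow0$ with $2C_0\Gamma_kr_k\le2^{-k}$. Choose finite sets $N_k\subset\mathbb R^2$ such that every point of $K$ lies within $r_k$ of at least two points of $N_k$. On $I_k$, apply Lemma 9 to the functions $\zeta^k_{w,w'}$ with
$$w\in N_{k+1},\qquad w'\in N_k,\qquad|w-w'|\le2r_k.$$
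This defines $G$ on $I_k\times\mathbb R$, with $|G|\le2^{-k}$ there. Together with $G(0,\cdot)=0$, we obtain a continuous function on $[0,1]\times\mathbb R$.

Given $w\in K$, choose $w_k\in N_k$ with $|w_k-w|\le r_k$. The solutions on the intervals $I_k$ associated with the pairs $(w_{k+1},w_k)$ join to form a solution on $(0,1]$. Since $G$ is bounded, its value and derivative have limits as $t\to0$. Evaluating at $t=2^{-k}$ shows that these limits form the datum $w$. The two possible choices of $w_1$ give different solutions. □

### 5.2. The game.

*Proof of the Theorem, part (iv).* For each integer $j\ge0$, apply Lemma 10 on $[j,j+1]$ with $K=[-e^j,e^j]^2$. This gives a continuous function $G$ on $[0,\infty)\times\mathbb R$ with $|G|\le\frac12$.

Take $X=[0,1]\times[-1,1]$, with points $x=(s,\xi)$, and $Y=[-2,2]$. Define
$$\beta(s,\xi)=-\xi+2s\,G(-\log s,\ \xi/s)\quad(s>0),\qquad\beta(0,\xi)=-\xi.$$
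Then $\beta$ is continuous, $|\beta+\xi|\le s$, and $\beta(X)\subset Y$. We first construct a payoff whose best responses are
$$\mathrm{BR}_1(y)=(0,y/2),\qquad\mathrm{BR}_2(x)=\beta(x). \tag{16}$$

Let $\theta$ be a smooth function which vanishes on $(-\infty,0]$ and has $\theta''>0$ on $(0,\infty)$. Every closed subset of $\mathbb R^2$ is the zero set of a smooth nonnegative function. For $q\in\mathbb Q$, choose such functions $\varphi_q^+$ and $\varphi_q^-$ with respective zero sets
$$\{x\in X:s=0\text{ or }\beta(x)\ge q\},\qquad\{x\in X:s=0\text{ or }\beta(x)\le q\}.$$
Put
$$\psi(x,y)=\sum_{q\in\mathbb Q}\varepsilon_q\big(\varphi_q^+(x)\,\theta(y-q)+\varphi_q^-(x)\,\theta(q-y)\big).$$
The numbers $\varepsilon_q>0$ are chosen so small that the series converges with all its derivatives near $Z$, and $\|D^2\psi\|\le\frac12$ on $Z$.

The function $\psi$ is nonnegative near $Z$. It vanishes at the points of $Z$ with $s=0$ or $y=\beta(x)$, and hence so does its gradient. If $s>0$ and $y\ne\beta(x)$, a rational number between $y$ and $\beta(x)$ shows that $\partial_y^2\psi>0$. Thus $\psi(x,\cdot)$ is strictly convex when $s>0$.

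Now define
$$U=-\tfrac32(s^2+\xi^2)+W+\psi,\qquad W=\tfrac12(y+\xi-s)_+^2+\tfrac12(-y-\xi-s)_+^2 .$$
The gradient of $U$ is Lipschitz. At each point of $Z$ at most one term of $W$ is nonzero, so the Hessian of $W$ in $x$ is at most $2I$ almost everywhere. Hence $U$ is strongly concave in $x$, with modulus $\frac12$. Also $W$ is convex in $y$, and equals $\frac12(y+\xi)^2$ when $s=0$. Hence $U$ is strictly convex in $y$.

The nonnegative functions $W$ and $\psi$ both vanish at $y=\beta(x)$, which proves the second identity in (16). At $s=0$ we have
$$\partial_sU=-|y+\xi|\le0,\qquad\partial_\xi U=y-2\xi,$$
and the first identity follows by concavity.

The dynamics (1) is therefore
$$\dot s=-s,\qquad\dot\xi=\tfrac12y-\xi,\qquad\dot y=\beta(s,\xi)-y. \tag{17}$$
Take an initial point with $s>0$, and shift time so that $s(t)=e^{-t}$. The substitution
$$(\zeta,\dot\zeta)=e^t(\xi,\ y/2)$$
turns (17) into (15).

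Conversely, every solution of (15) with initial data coming from $Z$ gives a solution of (17) which remains in $Z$. To see this, put $\rho=\max\{|\xi|,|y|/2\}$. The formula for $\beta$ gives $|\beta|\le|\xi|+1$ for all real $\xi$. Hence $\dot\rho\le\max\{\rho,1\}-\rho$ almost everywhere, and the inequality $\rho\le1$ is preserved.

At each integer time $j$, the datum $(\zeta,\dot\zeta)$ thus lies in $[-e^j,e^j]^2$, and has at least two continuations on $[j,j+1]$. Infinitely many successive choices give a continuum of solutions. □

There is a $C^\infty$ variant in which the nonregular points fill any prescribed fraction less than one of $Z$. Fix an integer $j_0\ge1$, set $G=0$ for $t\ge j_0$, and define $\beta$ and $\psi$ accordingly. Replace $W$ by
$$\tfrac12\chi(s)(y+\xi)^2-\lambda s^2,$$
where $\chi$ is smooth with values in $[0,1]$, equals $1$ near $0$, and vanishes for $s\ge e^{-j_0}$. For large $\lambda$ the payoff is still strongly concave in $x$ and strictly convex in $y$, and (16) still holds. No point with $s\ge e^{1-j_0}$ is regular.

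Dimension three is the smallest possible for such examples. The reason is a planar flux argument; related arguments appear in [5] and [12].

**Proposition 11.** *If $d_1=d_2=1$ and $\mathrm{BR}$ is everywhere single valued, then every point is regular.*

*Proof.* The best responses are continuous, and we extend them continuously to $\mathbb R$. The saddle points form a product set, so there is only one. By (2), the only solution starting there is constant.

Near any other point, one component of the field does not vanish. By symmetry we may assume $\dot x>0$. Two solutions from this point are locally $C^1$ graphs over the $x$ axis. If the graphs differ, they bound, together with a vertical segment on the right, a region with positive outward flux. This is impossible because the divergence is $-2$. (The divergence theorem applies by mollification.)

Along the common graph, $x(t)$ solves a scalar autonomous equation with positive continuous right side, and such an equation has a unique solution. Thus solutions are locally unique at every point. □

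## 6. Consequences of uniqueness.

In this section the game is assumed to be well posed. Its regular points then form a dense $G_\delta$ set of full measure. For a regular point $z$, let $\phi_t(z)$ be the solution from $z$. Exhausting $\operatorname{int}Z$ by compact sets in Lemma 1 gives
$$|\{z:\phi_t(z)\in E\}|\le e^{dt}|E| \tag{18}$$
for every Borel set $E$.

### 6.1. Speed of convergence.

The volume estimate supplies a lower bound to accompany (2).

**Proposition 12.** *Suppose that the game is well posed and that $V(z)\ge c|z-z^*|^q$ on $Z$, for some $z^*\in Z$ and $c,q>0$. Then for almost every $z$,*
$$\liminf_{t\to\infty}\frac1t\log V(\phi_t(z))\ge-q.$$

*Proof.* Fix $\varepsilon>0$. The set $E_k=\{V\le e^{-q(1+\varepsilon)k}\}$ has volume $O(e^{-d(1+\varepsilon)k})$. By (18) and the Borel–Cantelli lemma, for almost every $z$ we have $\phi_k(z)\notin E_k$ for all large integers $k$. By (2), $V$ is nonincreasing along solutions, which extends the bound to intermediate times. Let $\varepsilon$ tend to zero along a sequence. □

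In a strongly concave–convex game with saddle point $z^*=(x^*,y^*)$, we have
$$V(x,y)\ge U(x^*,y)-U(x,y^*)\ge\tfrac m2|z-z^*|^2.$$
So from almost every initial point the duality gap lies between $e^{-2t-o(t)}$ and $e^{-t}V(z)$, however nonsmooth the payoff is.

### 6.2. Discrete procedures.

Consider
$$z_{n+1}=z_n+h_n(w_n-z_n),\qquad w_n\in\mathrm{BR}(z_n), \tag{19}$$
where $z_0\in Z$, $0<h_n\le1$ and $\sum_nh_n=\infty$. Ties may be broken in any way. Fictitious play with a prior of weight $n_0$ corresponds to $h_n=1/(n_0+n+1)$, and discounting the past by a factor $\rho$ corresponds to $h_n=1-\rho$.

Put $t_n=\sum_{k<n}h_k$. Let $\bar z$ be the piecewise linear path with $\bar z(t_n)=z_n$, and let $\bar w(t)=w_n$ on $[t_n,t_{n+1})$. The approximation used in [15] places $\bar z$ near the set of solutions of (1). In a well posed game we can identify the limit, and the actions actually played converge as well.

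**Proposition 13.** *Suppose that the game is well posed. For almost every $z\in Z$, the set $\mathrm{BR}(\phi_t(z))$ is a single point $\omega(t)$ for almost all $t$, and the following holds. For all $T,\varepsilon>0$ there is $\delta>0$ such that every process (19) with $|z_0-z|\le\delta$ and $\sup_nh_n\le\delta$ satisfies*
$$\max_{0\le t\le T}|\bar z(t)-\phi_t(z)|\le\varepsilon,\qquad\int_0^T|\bar w(t)-\omega(t)|\,dt\le\varepsilon.$$

*Proof.* The first assertion follows from Lemma 8, (18) and Fubini's theorem. Fix a regular point $z$ for which it holds, and consider any sequence of processes with $\delta\to0$.

Their interpolations are uniformly Lipschitz. By upper semicontinuity and (C), every uniform limit of a subsequence on $[0,T]$ solves (1) from $z$. Hence the whole sequence converges uniformly to $t\mapsto\phi_t(z)$.

At every time $t$ for which $\mathrm{BR}(\phi_t(z))$ is a singleton, upper semicontinuity now gives $\bar w(t)\to\omega(t)$. Dominated convergence yields the second estimate. □

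Since $U$ is continuous, the realized payoffs $U(\bar w(t))$ also converge in $L^1(0,T)$. Thus, in a well posed game and from almost every prior, the small step limit of beliefs, actions and payoffs over a bounded time interval does not depend on the tie-breaking rule.
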